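# On the Sharp Effect of Positional Encoding for In-context Learning in Deep Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer performing in-context learning (ICL) can change its prediction when its examples are reordered. For one linear attention layer with positional encoding (PE) and Gaussian regression data, moving $k$ of $N$ examples is known to change the prediction by $\mathcal O(k/N)$, with factors $\sqrt d$ or $d^3$ in the input dimension. We determine the optimal rate at every depth. Let $\rho(i,j)$ be the distance between the encodings of positions $i$ and $j$. On an exchangeable prompt, a permutation $\pi$ changes the output by
$$\mathcal O\Big(\frac1N\Big(\sum_j\rho(j,\pi(j))^2\Big)^{1/2}\Big)$$
in root mean square. This holds for unmasked multi-head linear or softmax attention with ReLU MLPs, and it is attained for every permutation and every Euclidean $\rho$. In particular, the correct order is $\sqrt k/N$, and it is smaller when examples move between similar positions. The proof rests on a divergence inequality for the symmetric group. For one layer we give exact formulas that remove the factors $\sqrt d$ and $d^3$. For dynamical systems, we show that linear growth in $k$ can occur, but not for contractions.

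## 1 Introduction

Large language models can solve a new task from examples placed in the prompt (Brown et al., 2020), and their answers can depend strongly on the order of those examples (Lu et al., 2022). In a Transformer without an attention mask, this dependence enters only through the positional encoding.

The paper *On the Effect of Positional Encoding for In-context Learning in Transformers* (Anonymous, n.d.), cited below as PE-ICL, quantifies the effect for one linear attention head on Gaussian regression prompts. Its main theorem bounds the expected change under a permutation of $k$ examples, asymptotically, by
$$C_1\frac{k\sqrt d}{N}\epsilon+\frac{2k}{N}\epsilon^2. \tag{1}$$
Here $\epsilon$ measures how differently the weights treat two one-hot positions. For rotary encoding its bound is $\mathcal O(kd^3/N)$. Its extension to several layers requires $\epsilon=0$.

These bounds add up the costs of individual swaps. We show that the swaps largely cancel, and that the cancellation survives any number of nonlinear layers. Our contributions are the following.

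- For every depth and every exchangeable prompt, we bound the change by the $\ell_2$ displacement of the positions divided by $N$ (Theorem 3.1). This gives $\mathcal O(\epsilon\sqrt k/N)$ without assuming independence, Gaussianity or differentiability.
- We prove a matching lower bound for each individual permutation (Theorem 3.2).
- In the one-layer setting of PE-ICL we compute the change exactly. This improves (1) by a factor $\sqrt{kd}$, deletes its second term, and replaces $kd^3$ by $\sqrt k$ for rotary encoding (Theorems 3.3 and 3.4).
- For first order difference equations we prove a bound independent of $k$ for contractions, and we show that the order $k/N$ is attained by an isometry (Theorem 3.5).

## 2 Preliminaries

### 2.1 Transformers

Put $n=N+1$. We write $|\cdot|$ for the Euclidean norm and $\|W\|$ for the operator norm of a matrix. A layer acts on states $u_1,\dots,u_n\in\mathbb R^D$. To treat all encodings together, we let its maps depend on the position.

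**Definition 2.1.** *(Attention layer) A layer has at most $M$ heads. A head consists of maps $Q_j,K_j,V_j$ for $j\in[n]$ and numbers $b_{ij}$. Its scores are $s_{ij}=\langle Q_i(u_i),K_j(u_j)\rangle+b_{ij}$. According to the type of the layer, each head adds to $u_i$ the vector*
$$\frac1n\sum_{j=1}^n\phi(s_{ij})V_j(u_j)\quad\text{(averaged)}\qquad\text{or}\qquad\frac{\sum_{j=1}^n e^{s_{ij}}V_j(u_j)}{\sum_{j=1}^n e^{s_{ij}}}\quad\text{(softmax)}.$$
*Here $\phi$ is 1-Lipschitz and $|\phi(0)|\le1$. Linear attention is the case $\phi(s)=s$.*

**Definition 2.2.** *(MLP layer) An MLP layer replaces each $u_i$ by $F_i(u_i)$, where $F_i:\mathbb R^D\to\mathbb R^D$. An example is $F_i(u)=u+W_2\,\mathrm{ReLU}(W_1(u+p_i))$.*

A Transformer has $L$ blocks, each an attention layer followed by an MLP layer. On input $z=(z_1,\dots,z_n)$, the state at position $j$ after $\ell$ blocks is $u_j^\ell(z)$, with $u_j^0(z)=z_j$.

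### 2.2 Positional Encoding

Each encoding comes with a pseudometric $\rho$ on $[N]$ that measures how differently two positions are treated.

**Absolute positional encoding.** Write the hidden vector as $u_j+p_j$. Then $Q_j(u)=Q(u+p_j)$, and similarly for the other maps. We may take $\rho(i,j)=\max_W|W(p_i-p_j)|$, where $W$ runs over the matrices $Q,K,V,W_1$ of all layers. This includes the concatenated one-hot encoding of PE-ICL. If no layer writes to the positional rows, they can be omitted from $u_j$, and the positional columns of $W$ then enter only as the biases $Wp_j$.

**Rotary positional embedding.** RoPE (Su et al., 2024) uses $Q_j(u)=R_jQu$ and $K_j(u)=R_jKu$, where $R_j$ rotates the $m$-th coordinate plane by the angle $j\theta_m$. We take
$$\rho(i,j)=\|R_i-R_j\|\le\min\{2,\ |i-j|\max_m|\theta_m|\}.$$

Bounded relative biases are represented by the numbers $b_{ij}$.

### 2.3 In-context Learning

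The tokens $z_1,\dots,z_N$ are the examples and $z_n$ is the query. The prediction $\hat y$ is a coordinate of $u_n^L$.

For $S\subseteq[N]$, let $\mathfrak S(S)$ be the group of permutations of $[n]$ fixing every point outside $S$. For $\pi\in\mathfrak S(S)$ put
$$z^\pi=(z_{\pi(1)},\dots,z_{\pi(n)}),\qquad \Delta_\pi=u_n^L(z^\pi)-u_n^L(z),\qquad \Delta_\pi\hat y=\hat y(z^\pi)-\hat y(z).$$
The *degree* $k$ of $\pi$ is the number of points it moves. Its *displacement* is
$$\mathcal D(\pi)=\Big(\sum_{j=1}^N\rho(j,\pi(j))^2\Big)^{1/2}.$$

A random prompt $Z$ is *exchangeable on $S$* if $Z^\sigma$ has the law of $Z$ for all $\sigma\in\mathfrak S(S)$. Independent examples from any task have this property. So does any fixed data set presented in uniformly random order. The permutation $\pi$ is always chosen independently of $Z$.

In a *Gaussian regression prompt*, $z_j=(x_j,\beta^\top x_j)$ for $j\le N$, padded with zeros, where the $x_j\sim\mathcal N(0,I_d/2)$ are independent. The vector $\beta$ and the query are held fixed.

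## 3 Main Results

We first describe the method. We then treat exchangeable tasks, including linear regression, and finally difference equations. Proofs are in Appendices B–D.

### 3.1 High Level Approach

For a function $f$ of the prompt, let $(U_\pi f)(z)=f(z^\pi)$, so that $U_\sigma U_\pi=U_{\sigma\pi}$. Attention computes averages $\frac1n\sum_jG_j$, where $G_j$ is the contribution of position $j$. Beyond the first layer, each $G_j$ depends on the entire prompt.

Let $\tau_j$ be the transposition $(j\ \pi(j))$, or the identity if $\pi(j)=j$. The permutation $\pi_j=\tau_j\pi$ is $\pi$ with $j$ cut out of its cycle. We have
$$(U_\pi-I)\sum_jG_j=\sum_j(U_{\tau_j}-I)G_j+\sum_jU_{\tau_j}(U_{\pi_j}-I)G_j. \tag{2}$$
Since $\pi_j$ fixes $j$, each term of the last sum can be bounded by induction on the depth. The terms of the first sum on the right can have size one, and the following lemma shows that they cancel.

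**Lemma 3.1.** *(Divergence inequality) Let $U$ be an orthogonal representation of $\mathfrak S(S)$ on a real Hilbert space. Suppose the vectors $(G_j)_{j\in S}$ satisfy*
$$\|U_{(ab)}G_a-G_b\|\le\alpha\rho(a,b),\qquad\|U_{(ab)}G_j-G_j\|\le\gamma\rho(a,b)$$
*for all distinct $a,b\in S$ and all $j\in S\setminus\{a,b\}$. Then every $\pi\in\mathfrak S(S)$ of degree $k$ satisfies*
$$\Big\|\sum_{j\in S}(U_{\tau_j}-I)G_j\Big\|\le(\sqrt2\,\alpha+3\gamma\sqrt k)\,\mathcal D(\pi).$$

For a Transformer, $\alpha=\mathcal O(1)$ and $\gamma=\mathcal O(1/n)$.

**Remark 3.1.** Bounding the effect of single swaps on the output cannot by itself give a displacement bound. Let $N$ be even, let $\eta$ be a primitive $N$-th root of unity nearest to $1$, and let $\rho(i,j)=|\eta^i-\eta^j|$. On binary strings with $N/2$ ones, put $f(z)=n^{-1}\eta^{\sum_jjz_j}$. A swap $(ij)$ changes $f$ by at most $\rho(i,j)/n$. The cyclic shift sends $f$ to $-f$, a change of $2/n$, although $\mathcal D(\pi)/n=\mathcal O(N^{-3/2})$. This example adapts the twist of Lieb, Schultz and Mattis (1961).

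### 3.2 PE Effect on Linear Regression and Other Exchangeable Tasks

#### 3.2.1 Arbitrary Depth

We consider two regimes. In the *unnormalized* regime, attention is averaged and we set $\omega(u)=1+|u|$. This contains the architecture of PE-ICL. In the *normalized* regime, attention is of either type and we set $\omega\equiv1$. This covers heads preceded by a bounded Lipschitz normalization, such as regularized layer normalization.

**Assumption 3.1.** *There is $B\ge1$ such that the following hold in every layer and head, for all $u$, all $i,j\in[N]$ and all $l,l'\in[n]$.*

1. *The maps $Q_l,K_l,V_l,F_l$ are $B$-Lipschitz. Moreover $|Q_l(u)|,|K_l(u)|,|V_l(u)|\le B\omega(u)$ and $|F_l(0)|,|b_{ll'}|\le B$.*
2. *For $g\in\{Q,K,V,F\}$ we have $|g_i(u)-g_j(u)|\le B\rho(i,j)\omega(u)$. Moreover $|b_{il}-b_{jl}|,|b_{li}-b_{lj}|\le B\rho(i,j)$.*

The assumption bounds the size of the weights and imposes no algebraic structure on them.

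**Theorem 3.1.** *Under Assumption 3.1, let $Z$ be exchangeable on $S$. Then every $\pi\in\mathfrak S(S)$ satisfies*
$$\big(\mathbb E|\Delta_\pi|^2\big)^{1/2}\le C\,\frac{\mathcal D(\pi)}{N+1}.$$
*In the normalized regime, $C=c^L$ with $c$ depending only on $B,M$. In the unnormalized regime, $C=c\max_j\big(\mathbb E(1+|Z_j|)^q\big)^{1/2}$ with $c,q$ depending only on $B,M,L$.*

**Corollary 3.1.** *Suppose in addition that $\pi$ has degree $k$ and that $\rho\le\epsilon$ on the positions it moves. Then*
$$\mathbb E|\Delta_\pi|\le C\epsilon\sqrt k/n.$$
*In the normalized regime, after enlarging $c$, we also have $\mathbb P(|\Delta_\pi\hat y|>Ct\epsilon\sqrt k/n)\le4e^{-t^2/2}$ for all $t>0$.*

**Remark 3.2.** The theorem can be much stronger than the corollary. Consider the cyclic shift of all examples, with $\rho$ as in Remark 3.1. A bound of order $\epsilon k/N$ gives $\mathcal O(1)$, the corollary gives $\mathcal O(N^{-1/2})$, and the theorem gives $\mathcal O(N^{-3/2})$.

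The next result shows that the displacement is the right quantity.

**Theorem 3.2.** *Let $c_1,\dots,c_N$ lie in a Euclidean unit ball and let $\rho(i,j)=|c_i-c_j|$. For every $L\ge1$ there is a linear attention Transformer with one-hot PE, satisfying Assumption 3.1 with $B=M=1$, such that on Gaussian regression prompts*
$$\big(\mathbb E|\Delta_\pi|^2\big)^{1/2}=\frac{\mathcal D(\pi)}{\sqrt2\,n}\qquad\text{for every }\pi.$$
*A normalized softmax Transformer attains the same order, up to an absolute constant.*

*Moreover, for every $\pi$ of degree $k$ and every $\epsilon\in(0,1]$, there are $c_j\in\{0,\epsilon\}$ for which the linear attention Transformer has $\mathbb E|\Delta_\pi\hat y|\ge0.46\,\epsilon\sqrt k/n$.*

#### 3.2.2 One-hot PE

In the unnormalized regime, the constant of Theorem 3.1 depends on $d$ through the moments of the tokens. For the model analyzed in the proof of (1), we can be exact. That model is
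$$\hat y=\frac1n\sum_{j=1}^n\langle Qh_n,Kh_j\rangle(Vh_j)_{d+1},\qquad h_j=z_j+p_j.$$
Let $g$ consist of the first $d+1$ coordinates of $K^\top Qh_n$, and let $v$ consist of the first $d+1$ entries of row $d+1$ of $V$. The constant in (1) is $C_1=|g|+|v|$.

Put $a_j=\langle Qh_n,Kp_j\rangle$ and $c_j=(Vp_j)_{d+1}$. Let $\Sigma$ be the covariance of $(x_1,\beta^\top x_1)$, so that $\|\Sigma\|=(1+|\beta|^2)/2$.

**Theorem 3.3.** *On Gaussian regression prompts, $\Delta_\pi\hat y$ is a centered Gaussian with variance*
$$\frac1{n^2}\sum_{j=1}^N\Big|\Sigma^{1/2}\big((c_j-c_{\pi(j)})g+(a_j-a_{\pi(j)})v\big)\Big|^2.$$
*If $|a_i-a_j|,|c_i-c_j|\le\epsilon$ on the moved positions, then*
$$\big(\mathbb E|\Delta_\pi\hat y|^2\big)^{1/2}\le\|\Sigma\|^{1/2}\,C_1\frac{\sqrt k}{n}\,\epsilon.$$

**Remark 3.3.** The proof of (1) gives the label the variance of one input coordinate, which corresponds to $\|\Sigma\|=1$. The gain is then $\sqrt{kd}$ with the same $C_1$. Our hypothesis on $a_j$ and $c_j$ is the one that proof uses. As printed, the assumption in PE-ICL concerns only positions 1 and 2 and omits the contribution of the query input to $a_1-a_2$. The variance formula shows that all moved positions, and this contribution, must be controlled.

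#### 3.2.3 RoPE

The corresponding rotary model acts on tokens in $\mathbb R^{d+1}$ and outputs $\hat y=\frac1n\sum_j\langle R_nQz_n,R_jKz_j\rangle\langle v,z_j\rangle$.

**Theorem 3.4.** *Let $\xi_j=K^\top(R_j-R_{\pi(j)})^\top R_nQz_n$. On Gaussian regression prompts,*
$$\mathbb E|\Delta_\pi\hat y|^2=\frac1{n^2}\sum_{j=1}^N\Big[(\xi_j^\top\Sigma\xi_j)(v^\top\Sigma v)+(\xi_j^\top\Sigma v)^2\Big].$$
*Consequently $(\mathbb E|\Delta_\pi\hat y|^2)^{1/2}\le\sqrt2\,\|\Sigma\|\,\|K\|\,|v|\,|Qz_n|\,\mathcal D(\pi)/n$, where $\mathcal D(\pi)\le2\sqrt k$.*

### 3.3 PE Effect on First Order Difference Equations

Now let $z_j$ be $x_j$ padded with zeros, where $x_{j+1}=Ax_j+b$. Such prompts are not exchangeable. PE-ICL gives a one-layer bound of order $kd\epsilon/N$ for them.

**Theorem 3.5.** *Under Assumption 3.1, let $\pi$ have degree $k$, and let $\rho\le\epsilon$ on the moved positions, where $\epsilon>0$.*

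1. *Suppose $\|A\|\le\lambda$ with $0<\lambda<1$. Let $x_*$ be the fixed point and $r=|x_1-x_*|$. Then*
$$|\Delta_\pi|\le\frac{C\epsilon}{n}\min\Big\{k,\ \frac{1+\log_+(r/\epsilon)}{1-\lambda}\Big\}.$$
*Here $C$ depends only on $B,M,L$ and, in the unnormalized regime, on $|x_*|+r+|z_n|$.*
2. *Suppose $A=-I$, $b=0$, $k$ is even and $\epsilon\le1$. Then some such Transformer with $B=M=1$ and some such $\pi$ give $|\Delta_\pi|=\epsilon k|x_1^1|/n$, where $x_1^1$ is the first coordinate of $x_1$.*

The second part shows that exchangeability cannot be dropped from Theorem 3.1.

## 4 Relation to Experiments

We report no new experiments. For trained encoders, PE-ICL observes decay like $1/N$ after a single swap, which agrees with Theorem 3.1. It also observes roughly linear growth in $k$ when the first $k$ examples are flipped. A reversal increases the distances travelled along with the degree, since $\mathcal D(\pi)^2=\sum_{j\le k}\rho(j,k+1-j)^2$. For example, $\mathcal D(\pi)$ has order $k$ on any range where $\rho(i,j)$ has order $|i-j|^{1/2}$. Linear growth over a finite range is therefore compatible with our bound. We have not tested whether this explains those measurements.

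## 5 Conclusion

On exchangeable prompts, the optimal bound on the order sensitivity of a fixed-depth Transformer is $\mathcal D(\pi)/N$. In terms of the degree alone it is $\epsilon\sqrt k/N$. Optimality here concerns $N$, the permutation and the encoding. We have not optimized the constants, which grow with the depth and, for softmax, exponentially with the bound on the scores. Like PE-ICL, we do not treat causal masks.

## A Related Work

**In-context Learning.** PE-ICL is the closest work, and the question and the two model tasks are taken from it. Chen et al. (2023) and Fang et al. (2025) study architectures that restore order invariance. Chlon et al. (2026) bound dispersion over orderings by a sum of adjacent-rank sensitivities, whose sizes are assumed. Chen et al. (2026) prove that a deep Transformer on independent tokens lies within $\mathcal O(n^{-1/2})$ of its infinite-context limit, with dimension-free constants. Comparing two orderings through such a limit stops at the scale $n^{-1/2}$, which is the case $k=N$, $\epsilon\asymp1$ of Corollary 3.1.

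**Positional Encoding.** He and Xing (2026) study the effect of trainable PE on generalization in one layer. Huang et al. (2026) split the effect of a reordering on a RoPE attention readout into positional, contextual and interaction terms. We know of no earlier bound in terms of $\mathcal D(\pi)$.

**Stability and Concentration.** Lemma C.2 is a weighted, position-dependent version of familiar stability estimates for attention (Hahn, 2020; Castin et al., 2024). The tail bound in Corollary 3.1 combines it with the martingale argument of Maurey (1979). The first step in the proof of Lemma 3.1 is modeled on the second moment identity for the Skorokhod divergence (Nualart, 2006). To our knowledge, the treatment of overlapping transpositions and the induction based on (2) are new.

## B Proofs for Section 3.1

*Proof of Lemma 3.1.* We may assume $k\ge2$. For each moved point $j$, put $r_j=\rho(j,\pi(j))$ and $Y_j=(U_{\tau_j}-I)G_j$. We expand
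$$\Big\|\sum_jY_j\Big\|^2=\sum_{j,l}\langle Y_j,Y_l\rangle.$$
The supports of $\tau_j$ and $\tau_l$ overlap exactly when $l\in\{\pi^{-1}(j),j,\pi(j)\}$.

**1. Disjoint transpositions**

If the supports are disjoint, the operators $U_{\tau_j}-I$ and $U_{\tau_l}-I$ are self-adjoint and commute. Hence
$$\langle Y_j,Y_l\rangle=\langle(U_{\tau_l}-I)G_j,\,(U_{\tau_j}-I)G_l\rangle\le\gamma^2r_jr_l.$$
These pairs contribute at most $\gamma^2(\sum_jr_j)^2\le\gamma^2k\,\mathcal D(\pi)^2$.

**2. Cycles of length two**

For a cycle $\{a,b\}$ we have
$$Y_a+Y_b=(U_{(ab)}G_a-G_b)+(U_{(ab)}G_b-G_a).$$
Its overlapping pairs therefore contribute $\|Y_a+Y_b\|^2\le2\alpha^2(r_a^2+r_b^2)$.

**3. Longer cycles**

The overlapping pairs in a cycle of length at least three contribute $\sum_aE_a$, where $a$ runs over the cycle and
$$E_a=\tfrac12\|Y_a\|^2+\tfrac12\|Y_b\|^2+2\langle Y_a,Y_b\rangle,\qquad b=\pi(a).$$
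Fix $a$ and put $c=\pi(b)$, $s=(ab)$, $t=(bc)$ and $\theta=st$. Then $\theta$ is the 3-cycle $a\to b\to c\to a$, and
$$\theta s=t\theta,\qquad s\theta s=\theta^{-1}.$$
The operator $P=(I+U_\theta+U_\theta^{-1})/3$ is an orthogonal projection.

Let $x=Y_a$ and $y=U_\theta^{-1}Y_b$. Since $U_sY_a=-Y_a$ and $U_tY_b=-Y_b$, we have $U_sx=-x$ and $U_sy=-y$. Thus
$$\langle x,U_\theta y\rangle=\langle U_sx,U_\theta U_sy\rangle=\langle x,U_\theta^{-1}y\rangle.$$
It follows that $2\langle Y_a,Y_b\rangle=\langle x,(3P-I)y\rangle$, and so
$$E_a=\tfrac12\|x-y\|^2+3\langle Px,Py\rangle. \tag{3}$$

For the first term of (3), the relation $\theta s=t\theta$ gives
$$\|x-y\|=\|(U_t-I)(U_\theta G_a-G_b)\|\le2\big(\|U_s(U_tG_a-G_a)\|+\|U_sG_a-G_b\|\big)\le2(\gamma r_b+\alpha r_a).$$

For the second term, $PU_\tau$ is the same operator for all three transpositions $\tau$ of $\{a,b,c\}$, namely their average. Also $PU_\theta^{-1}=P$. Therefore
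$$Px=P(U_{(bc)}-I)G_a,\qquad Py=P(U_{(ac)}-I)G_b.$$
These vectors have norms at most $\gamma r_b$ and $\gamma(r_a+r_b)$, respectively. Hence
$$E_a\le2(\alpha r_a+\gamma r_b)^2+3\gamma^2r_b(r_a+r_b).$$
Summing around the cycle and using $\sum_ar_ar_{\pi(a)}\le\sum_ar_a^2$, we get
$$\sum_aE_a\le\big(2(\alpha+\gamma)^2+6\gamma^2\big)\sum_ar_a^2.$$

**4. Summation**

The three steps give
$$\Big\|\sum_jY_j\Big\|^2\le\big(2(\alpha+\gamma)^2+(k+6)\gamma^2\big)\mathcal D(\pi)^2.$$
The lemma follows because $\sqrt2+\sqrt{k+6}\le3\sqrt k$ for $k\ge2$. $\square$

## C Proofs for Section 3.2

### C.1 Useful Lemmas

Assumption 3.1 is in force. Position $n$ is only ever compared with itself, and we set $\rho(n,n)=0$.

**Lemma C.1.** *Each block can be written as*
$$u_i\mapsto\Psi_i(u_i,m_i),\qquad m_i=\frac1n\sum_{j=1}^n\kappa_{ij}(u_i,u_j),$$
*with $\kappa_{ij}$ taking values in a Euclidean space. There is $\Lambda=\Lambda(B,M)$ such that, whenever $\omega(u),\omega(u')\le r$ and $\omega(v),\omega(v')\le t$,*
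$$|\kappa_{ij}(u,v)|\le\Lambda rt^2,\qquad\omega(\Psi_i(u,m))\le\Lambda(r+|m|), \tag{4}$$
$$|\kappa_{ij}(u,v)-\kappa_{i'j'}(u',v')|\le\Lambda t\big(t|u-u'|+r|v-v'|+rt\rho(i,i')+rt\rho(j,j')\big), \tag{5}$$
$$|\Psi_i(u,m)-\Psi_{i'}(u',m')|\le\Lambda\big(|u-u'|+|m-m'|+(r+|m|)\rho(i,i')\big). \tag{6}$$

*Proof.* Let $X$ be the bracket in (5), and note that $r,t\ge1$. In each head, the two queries differ by at most $B(|u-u'|+r\rho(i,i'))$. The two keys, and the two values, differ by at most $B(|v-v'|+t\rho(j,j'))$. So the two scores have absolute value at most $2B^2rt$ and differ by at most $2B^2X$.

For averaged attention, let $\kappa_{ij}$ be the sum over heads of $\phi(s_{ij})V_j$, and let $\Psi_i(u,m)=F_i(u+m)$. Since $|\phi(s_{ij})|\le3B^2rt$, each head contributes at most $3B^3rt^2$ to the first bound in (4) and at most $5B^3tX$ to (5). The bounds on $\Psi_i$ follow from those on $F_i$ and from $\omega(u+m)\le r+|m|$.

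For softmax attention we have $\omega\equiv1$, so $e^{s_{ij}}\in[1/E,E]$ with $E=e^{2B^2}$. Let $\kappa_{ij}$ list the pairs $(e^{s_{ij}},e^{s_{ij}}V_j)$ of all heads. The exponential is $E$-Lipschitz on the range of the scores, which gives the bounds on $\kappa_{ij}$. For $m=(a_h,y_h)_h$, define
$$\Psi_i(u,m)=F_i\Big(u+\sum_h\frac{\Pi(y_h)}{\max\{a_h,1/E\}}\Big),$$
where $\Pi$ is the projection onto the ball of radius $BE$. Neither truncation is active on an actual average $m_i$. Each quotient is Lipschitz with a constant depending only on $B$, which gives (6). The second bound in (4) is trivial in this regime. $\square$

Given weights $w_j\ge1$, put $\mu=\frac1n\sum_jw_j^4$. In the rest of this subsection, $C$ denotes a quantity $c\mu^q$, where $c$ and the integer $q\ge0$ depend only on $B,M,L$. It may change from line to line.

**Lemma C.2.** *Let $z,z'$ be prompts and let $\sigma\in\mathfrak S([N])$. Put*
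$$w_j=\max\{\omega(z_j'),\omega(z_{\sigma(j)})\},\quad\delta_j=|z_j'-z_{\sigma(j)}|+w_j\rho(j,\sigma(j)),\quad\bar\delta=\frac1n\sum_jw_j\delta_j.$$
*For all $\ell\le L$ and $j\in[n]$,*
$$\omega(u_j^\ell(z')),\ \omega(u_{\sigma(j)}^\ell(z))\le Cw_j,\qquad|u_j^\ell(z')-u_{\sigma(j)}^\ell(z)|\le C(\delta_j+w_j\bar\delta).$$
*In the normalized regime one may take $C=c^\ell$ with $c=c(B,M)$.*

*Proof.* The case $\ell=0$ is immediate. Assume the bounds at depth $\ell$, and reindex the sum defining $m_{\sigma(i)}(z)$ by $\sigma$. By (4), both $m_i(z')$ and $m_{\sigma(i)}(z)$ have norm at most $Cw_i$. Applying (4) again gives the first bound at depth $\ell+1$.

By the induction hypothesis,
$$e_j:=|u_j^\ell(z')-u^\ell_{\sigma(j)}(z)|+w_j\rho(j,\sigma(j))\le C(\delta_j+w_j\bar\delta).$$
Then (5) gives
$$|m_i(z')-m_{\sigma(i)}(z)|\le\frac Cn\sum_j(w_j^2e_i+w_iw_je_j)\le C(\delta_i+w_i\bar\delta),$$
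and (6) gives the second bound. In the normalized regime we can take $r=t=1$ throughout, so each block multiplies the constant by a factor depending only on $B,M$. $\square$

For a deterministic prompt $z$ and a nonempty $S\subseteq[N]$, define
$$\|f\|_{z,S}^2=\frac1{|S|!}\sum_{\sigma\in\mathfrak S(S)}|f(z^\sigma)|^2,\qquad w_j(z)=\omega(z_j),\qquad W_S(z)=\Big(\frac1{|S|}\sum_{j\in S}w_j(z)^8\Big)^{1/2}.$$
With this norm, $U$ is an orthogonal representation of $\mathfrak S(S)$ on vector-valued functions on the orbit of $z$. The quantities $\mu$, $W_S$ and $w_i$ for $i\notin S$ are constant on the orbit.

**Lemma C.3.** *For each $\ell\le L$ there is $C_\ell=c_\ell\mu^{q_\ell}$, with $c_\ell,q_\ell$ depending only on $B,M,L$, such that*
$$\|(U_\pi-I)u_i^\ell\|_{z,S}\le C_\ell\,w_iW_S\,\frac{\mathcal D(\pi)}n$$
*for all $z$, all nonempty $S\subseteq[N]$, all $\pi\in\mathfrak S(S)$ and all $i\in[n]\setminus S$. In the normalized regime, $C_\ell\le c^\ell$ with $c=c(B,M)$.*

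*Proof.* We induct on $\ell$, simultaneously over all $z,S,\pi,i$. Since $\pi$ fixes $i$, we can take $C_0=0$. Assume the claim at depth $\ell$. We may suppose that $\pi$ is not the identity, so $|S|\ge2$. With the kernel of block $\ell+1$, put $G_j=\kappa_{ij}(u_i^\ell,u_j^\ell)$ for $j\in[n]$. We bound the two sums on the right of (2).

**1. The transposition terms**

Let $\tau=(ab)$ with $a,b\in S$, and let $\zeta$ be a point of the orbit. Apply Lemma C.2 to the prompts $\zeta$ and $\zeta^\tau$ with $\sigma=\tau$. With all weights evaluated at $\zeta$, we have $\bar\delta=(w_a^2+w_b^2)\rho(a,b)/n$, and
$$|u_i^\ell(\zeta^\tau)-u_i^\ell(\zeta)|\le Cw_i\bar\delta,\qquad|u_j^\ell(\zeta^\tau)-u_{\tau(j)}^\ell(\zeta)|\le Cw_{\tau(j)}\big(\rho(j,\tau(j))+\bar\delta\big).$$
By (5), pointwise on the orbit,
$$|U_\tau G_j-G_{\tau(j)}|\le Cw_iw_{\tau(j)}^2\Big(\rho(j,\tau(j))+\frac{w_a^2+w_b^2}{n}\rho(a,b)\Big).$$
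For $j,l\in S$, Cauchy–Schwarz gives $\|w_j^2\|_{z,S}\le\|w_j^2w_l^2\|_{z,S}\le W_S$. So Lemma 3.1 applies to $(G_j)_{j\in S}$ with $\alpha=Cw_iW_S$ and $\gamma=Cw_iW_S/n$. The terms with $j\notin S$ vanish, and therefore
$$\Big\|\sum_{j=1}^n(U_{\tau_j}-I)G_j\Big\|_{z,S}\le Cw_iW_S\,\mathcal D(\pi). \tag{7}$$

**2. The remaining terms**

Fix $j\in[n]$ and let $S_j=S\setminus\{j\}$, which is nonempty. Then $\pi_j\in\mathfrak S(S_j)$. If $\pi$ fixes $j$, then $\pi_j=\pi$. Otherwise $\pi_j$ replaces the two steps $\pi^{-1}(j)\to j\to\pi(j)$ by one. In both cases the triangle inequality gives $\mathcal D(\pi_j)\le\sqrt2\,\mathcal D(\pi)$.

The permutation $\pi_j$ fixes $i$ and $j$. By (5) and the first bound of Lemma C.2,
$$|(U_{\pi_j}-I)G_j|\le Cw_j\big(w_j|(U_{\pi_j}-I)u_i^\ell|+w_i|(U_{\pi_j}-I)u_j^\ell|\big).$$
Let $\zeta$ be in the $\mathfrak S(S)$-orbit of $z$. On the $\mathfrak S(S_j)$-orbit of $\zeta$, both $w_i$ and $w_j$ are constant. Also $W_{S_j}(\zeta)\le\sqrt2\,W_S(z)$, because $|S|\le2|S_j|$. Neither $i$ nor $j$ belongs to $S_j$, so the induction hypothesis applies to both states and gives
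$$\|(U_{\pi_j}-I)G_j\|_{\zeta,S_j}\le CC_\ell\,w_i\,w_j(\zeta)^2\,W_S(z)\frac{\mathcal D(\pi)}n.$$
For any $f$, the number $\|f\|_{z,S}^2$ is the average of $\|f\|_{z^\sigma,S_j}^2$ over $\sigma\in\mathfrak S(S)$. Hence
$$\|(U_{\pi_j}-I)G_j\|_{z,S}\le CC_\ell\,w_i\,\|w_j^2\|_{z,S}\,W_S\frac{\mathcal D(\pi)}n.$$
By Cauchy–Schwarz, $\frac1n\sum_j\|w_j^2\|_{z,S}\le\sqrt\mu$. As each $U_{\tau_j}$ is an isometry,
$$\sum_{j=1}^n\|U_{\tau_j}(U_{\pi_j}-I)G_j\|_{z,S}\le CC_\ell\,w_iW_S\,\mathcal D(\pi). \tag{8}$$

**3. Closing the induction**

Combining (2), (7) and (8) and dividing by $n$, we obtain
$$\|(U_\pi-I)m_i\|_{z,S}\le C(1+C_\ell)\,w_iW_S\,\mathcal D(\pi)/n.$$
By (6) with $i'=i$,
$$|(U_\pi-I)u_i^{\ell+1}|\le\Lambda\big(|(U_\pi-I)u_i^\ell|+|(U_\pi-I)m_i|\big).$$
This proves the claim at depth $\ell+1$.

In the normalized regime, the constant in (7) is at most exponential in $\ell+1$, and the factor $C$ in (8) depends only on $\Lambda$. Thus $C_{\ell+1}\le cC_\ell+c^{\ell+1}$ for some $c=c(B,M)$, which gives $C_\ell\le\ell c^\ell\le(2c)^\ell$. $\square$

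### C.2 Proofs for Main Theorems

*Proof of Theorem 3.1.* We may assume that $S$ is nonempty. By exchangeability and Lemma C.3 with $i=n$,
$$\mathbb E|\Delta_\pi|^2=\mathbb E\|(U_\pi-I)u_n^L\|_{Z,S}^2\le c_L^2\frac{\mathcal D(\pi)^2}{n^2}\,\mathbb E\big[\mu^{2q_L}w_n^2W_S^2\big].$$
In the normalized regime the last expectation is $1$. In general, $\mu^{2q_L}w_n^2W_S^2$ is an average of monomials of degree $q=8q_L+10$ in the $w_j$. By Hölder's inequality, its expectation is at most $\max_j\mathbb Ew_j^q$. $\square$

*Proof of Corollary 3.1.* The first claim follows from $\mathcal D(\pi)\le\epsilon\sqrt k$.

For the second, shrink $S$ to the set of moved positions. By exchangeability it suffices to treat $Z=z^\sigma$, with $z$ fixed and $\sigma$ uniform in $\mathfrak S(S)$. By Lemma C.2, a swap within $S$ changes $\hat y$ by at most $\eta=2C\epsilon/n$.

Reveal the values $\sigma(j)$, $j\in S$, one at a time. The conditional laws of $\sigma$ for two choices of the next value can be coupled to differ by one transposition. So the Doob martingale of $\hat y(z^\sigma)$ has $k$ increments, each bounded by $\eta$. By the inequality of Azuma (1967), such a martingale ends more than $t\eta\sqrt k$ from its mean with probability at most $2e^{-t^2/2}$. The variable $\hat y(z^{\sigma\pi})$ has the same law, so a union bound finishes the proof. $\square$

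*Proof of Theorem 3.2.* In the first block use one head with
$$Q_i\equiv1,\qquad K_j(u)=u^1,\qquad V_j\equiv c_j,\qquad b_{ij}=0,$$
where $c_n=0$ and $u^1$ is the first coordinate. With one-hot PE, this is realized by a matrix $Q$ that sums the positional coordinates, a matrix $K$ that reads the first coordinate, and a matrix $V$ that sends $p_j$ to $c_j$. Let all MLPs and all later blocks be the identity. Assumption 3.1 holds with $B=1$, and
$$\Delta_\pi=\frac1n\sum_{j=1}^Nx_{\pi(j)}^1(c_j-c_{\pi(j)}). \tag{9}$$
The coefficients $x_{\pi(j)}^1$ are independent and centered with variance $1/2$. This proves the equality.

For softmax, use $K_j(u)=\tanh u^1$ instead and put $X_j=e^{\tanh x_j^1}$. The denominator is invariant under $\pi$ and is at most $en$. The numerator changes by $\sum_jX_{\pi(j)}(c_j-c_{\pi(j)})$, which has mean zero. Hence
$$\mathbb E|\Delta_\pi|^2\ge e^{-2}\,\mathrm{Var}(X_1)\,\mathcal D(\pi)^2/n^2.$$

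For the last claim, assign the values $0$ and $\epsilon$ alternately along each cycle of $\pi$, and write them to the prediction coordinate. A cycle of length $m\ge2$ has $2\lfloor m/2\rfloor\ge2m/3$ steps between different values. So (9) is a centered Gaussian with variance at least $\epsilon^2k/(3n^2)$. A standard Gaussian has mean absolute value greater than $0.797$, and $0.797/\sqrt3>0.46$. $\square$

*Proof of Theorem 3.3.* Identify $z_j$ with $(x_j,\beta^\top x_j)$. The term $j=n$ of the prediction is unaffected by $\pi$. For $j\le N$, the $j$-th term of $n\hat y$ is
$$(\langle g,z_j\rangle+a_j)(\langle v,z_j\rangle+c_j)=\langle g,z_j\rangle\langle v,z_j\rangle+a_jc_j+\langle c_jg+a_jv,z_j\rangle.$$
The first two expressions on the right have sums that do not depend on the order of the examples. Therefore
$$\Delta_\pi\hat y=\frac1n\sum_{j=1}^N\big\langle(c_j-c_{\pi(j)})g+(a_j-a_{\pi(j)})v,\ z_{\pi(j)}\big\rangle.$$
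This is a sum of independent centered Gaussians with the stated total variance. At most $k$ coefficient vectors are nonzero, and each has norm at most $\epsilon C_1$. $\square$

*Proof of Theorem 3.4.* Reindexing the original prediction by $\pi$ gives
$$\Delta_\pi\hat y=\frac1n\sum_{j=1}^N\langle\xi_j,z_{\pi(j)}\rangle\langle v,z_{\pi(j)}\rangle.$$
The summands are independent. Their means $\xi_j^\top\Sigma v$ add to zero, because $\sum_j\xi_j=0$. For jointly Gaussian centered variables $X,Y$,
$$\mathrm{Var}(XY)=\mathbb EX^2\,\mathbb EY^2+(\mathbb EXY)^2.$$
This proves the formula. Each bracket in it is at most $2\|\Sigma\|^2|v|^2|\xi_j|^2$, and $|\xi_j|\le\|K\|\,|Qz_n|\,\rho(j,\pi(j))$. $\square$

## D Proofs for Section 3.3

*Proof of Theorem 3.5.*

**1. Contractions**

We have $|x_j-x_*|\le\lambda^{j-1}r$, so all tokens used below have norm at most $|x_*|+r+|z_n|$. For two such prompts with the same query, Lemma C.2 gives
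$$|u_n^L(z')-u_n^L(z)|\le\frac Cn\sum_{j=1}^N\big(|z_j'-z_{\sigma(j)}|+\rho(j,\sigma(j))\big). \tag{10}$$
Taking $z'=z^\pi$ and $\sigma=\pi$ gives the bound $C\epsilon k/n$.

Let $S$ be the set of moved positions and $J=\{j\in S:\lambda^{j-1}r>\epsilon\}$. Since $\log(1/\lambda)\ge1-\lambda$,
$$|J|\le1+\frac{\log_+(r/\epsilon)}{1-\lambda}.$$
Summing a geometric series also gives $\sum_{j\in S\setminus J}|x_j-x_*|\le\epsilon/(1-\lambda)$.

Form $\tilde z$ by replacing $x_j$ with $x_*$ for every $j\in S\setminus J$. By (10) with $\sigma$ the identity, passing from $z$ to $\tilde z$, or from $z^\pi$ to $\tilde z^\pi$, changes the output by at most $C\epsilon/(n(1-\lambda))$.

Now let $\sigma$ agree with $\pi$ on $\pi^{-1}(J)$, map $J\setminus\pi^{-1}(J)$ bijectively onto $\pi^{-1}(J)\setminus J$, and fix all other points. Then $\sigma\in\mathfrak S(S)$ moves at most $2|J|$ points. All tokens of $\tilde z$ in $S\setminus J$ are equal, so $\tilde z^\sigma=\tilde z^\pi$. By (10), the outputs on $\tilde z^\pi$ and $\tilde z$ differ by at most $2C\epsilon|J|/n$. Adding the three differences proves the first part.

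**2. The case $A=-I$**

Here $x_j=(-1)^{j-1}x_1$. Use the linear attention Transformer of Theorem 3.2, with $c_j=\epsilon$ for odd $j\le N$ and $c_j=0$ otherwise. Let $\pi=(1\,2)(3\,4)\cdots(k-1\ k)$. Identity (9) holds for every prompt, and here each of its first $k$ summands equals $-\epsilon x_1^1$ while the others vanish. Hence $|\Delta_\pi|=\epsilon k|x_1^1|/n$. $\square$
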